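# The batch-size barrier in one-step implicit sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-step implicit sampler (OSIS) of Pauline et al. (2026) trains a generator by transporting its samples to their own Langevin refinements. Its convergence theory assumes infinite batches. We study batches of size $B$, keeping the other idealisations: exact Langevin refinement for time $h$, and exact (now expected) gradient steps on an unconstrained generator. For every target on $\mathbb R^d$ with finite variance and a $C^2$ energy with bounded Hessian, we prove that the long-run Wasserstein error can vanish as $h\to0$ only if $B\ge h^{-d/2+o(1)}$. No convexity is needed, and the bound holds for every rule that matches samples to refinements by a permutation. It follows from a dimension-free bound, roughly $2\log B/\log(1/h)$, on the number of degrees of freedom that training can sustain. An exact solution of isotropic training on high-dimensional Gaussians shows that the constant 2 is optimal. An oracle matching rule attains the exponent $d/2$ on regular strongly log-concave targets in each dimension $d\ge5$.

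## 1 Introduction

**The sampling problem.** Let $\pi\propto e^{-\mathcal E}$ be a distribution on $\mathbb R^d$ whose energy can be evaluated, but from which no samples are available. A one-step sampler is a map $G$, trained so that $G(Z)$ has law close to $\pi$ when $Z$ is simple noise.

**One-step implicit sampling.** Pauline et al. (2026) train $G$ by running a short Markov chain from its outputs and moving the outputs towards the refined distribution. With Langevin refinement and the $\mathcal W_2^2$ loss, they prove geometric convergence for strongly log-concave targets. They extend this to log-Sobolev targets with curvature bounded below. Both results allow arbitrarily short refinement times.

**The cost of a finite batch.** Their proofs use the transport map between two distributions, whereas the algorithm solves an assignment problem between two batches. The difference matters most for short refinements. If each sample is assigned to its own refinement, the Langevin noise averages out of the gradient and only the drift remains. Training then minimises the energy instead of sampling.

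This observation does not give a lower bound. During training the generator could form tight clusters, inside which samples do exchange refinements, while staying close to $\pi$ in $\mathcal W_2$. A different matching rule might also retain more noise. We show that neither possibility removes the barrier.

**Our contributions.** We work in the model of §2, where $L$ bounds the Hessian of $\mathcal E$.

1. For every $L$-smooth target with finite variance and every matching rule, we bound the time average of a statistic that counts degrees of freedom (Theorem 4.1). For small $Lh$, the bound is roughly $2\log B/\log(1/Lh)$, while the statistic is close to $d$ at the target. Hence $B\ge h^{-d/2+o(1)}$ is necessary (Corollary 4.2).
2. For strongly log-concave targets, the variance of every late iterate obeys a corresponding dimension-free bound (Theorem 4.3).
3. For Gaussian targets, isotropic initialisation and $B$ exponential in $d$, we identify the long-run law as $d\to\infty$. It is the target at an explicit lower temperature (Theorem 4.4). This shows that the constant 2 is optimal (Corollary 4.5).
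4. For $d\ge5$ and regular strongly log-concave targets, an oracle rule succeeds as soon as $Bh^{d/2}\to\infty$ (Proposition 4.6).

## 2 The algorithm: Training on finite batches

### 2.1 Preliminaries

A generator is a map $G\in L^2(q;\mathbb R^d)$, where $q$ is the latent distribution. Let $K^h$ be the time-$h$ kernel of the Langevin diffusion
$$
\mathrm dx_t=-\nabla\mathcal E(x_t)\,\mathrm dt+\sqrt2\,\mathrm dw_t .
$$
A batch consists of $B$ independent triples
$$
Z_i\sim q,\qquad X_i=G(Z_i),\qquad Y_i\sim K^h(\cdot\mid X_i).
$$

### 2.2 Matching updates

A **matching rule** selects a permutation $\sigma$ of $\{1,\dots,B\}$. It may depend measurably on the whole batch, the generator, the target, the iteration and independent randomness. The **optimal transport (OT) rule** minimises $\sum_i|X_i-Y_{\sigma(i)}|^2$.

Let $I$ be an independent uniform index, and set
$$
T(z)=\mathbb E[Y_{\sigma(I)}\mid Z_I=z].
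$$
Consider the loss $\frac1{2B}\sum_i|G(Z_i)-Y_{\sigma(i)}|^2$, with the matched targets held fixed during differentiation. Its expected gradient in $L^2(q)$ is $G-T$. **Finite-batch OSIS** is the corresponding gradient descent:
$$
G_{k+1}=(1-\eta_k)G_k+\eta_kT_k,\qquad \rho_k=(G_k)_\#q,\qquad \eta_k\in(0,1]. \tag{1}
$$
Replacing the batch assignment by the optimal transport from $\rho_k$ to $K^h\rho_k$ gives the iteration analysed by Pauline et al.

## 3 Connections and related work

**Connection to minibatch transport.** Sample Wasserstein gradients and minibatch transport are known to be biased (Bellemare et al., 2017; Fatras et al., 2021). The closest dynamical work is by Chalvidal and Vanden-Eijnden (2026). For a fixed data distribution, they identify the variance lost by regressing on fresh assignments and propose a correction. In OSIS the distribution being fitted is produced by the generator, so these losses feed back. We quantify their long-run effect, including its dependence on $h$.

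**Connection to planted matching.** Kunisky and Niles-Weed (2022) match Gaussian points to noisy copies of themselves. In fixed dimension, optimal assignment recovers all but a vanishing fraction of the pairs when the noise variance is $o(B^{-2/d})$, and this scale is sharp. Their result predicts our exponent from a single step at a Gaussian law. Our lower bound covers the uncontrolled laws produced by training, and all matching rules.

**Connection to rate-distortion theory.** Our preliminary bound $2\log B$ uses the standard sub-Gaussian maximal inequality, as do bounds on selection bias (Russo and Zou, 2016). The correlation $\sqrt{1-B^{-2/d}}$ in our Gaussian analysis is familiar from Gaussian source coding and information-constrained transport (Bai, Wu and Özgür, 2023). Our potential function adapts the variational form of the rate-distortion function (Blahut, 1972). Reading a rate divided by a logarithmic scale as a dimension follows Kawabata and Dembo (1994). The new ingredient is an inequality that passes a matching update from one scale to the next (Lemma A.2(b)).

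## 4 Theoretical analysis of finite-batch OSIS

### 4.1 Setting

**Notation and assumptions.** Throughout, $\mathcal E\in C^2$ and $\pi$ has finite variance, where $\operatorname{Var}(X)=\mathbb E|X-\mathbb EX|^2$. The target is **$L$-smooth** if $-LI\preceq\nabla^2\mathcal E\preceq LI$. It is **$\lambda$-strongly log-concave** ($\lambda$-SLC) if $\nabla^2\mathcal E\succeq\lambda I$ with $\lambda>0$. Write
$$
m(x)=\int y\,K^h(\mathrm dy\mid x),\qquad \Lambda=\log\frac1{Lh}.
$$

**Counting degrees of freedom.** For an $L$-smooth target and $X\sim\rho$, define
$$
\operatorname{dof}(\rho)=\frac{\operatorname{Var}(X)-\operatorname{Var}(m(X))}{(e^{2Lh}-1)/L}.
$$
As $h\to0$, this tends to $\mathbb E\langle X-\mathbb EX,\nabla\mathcal E(X)\rangle$. At $\rho=\pi$ that limit equals $d$, by the equipartition identity. For a standard Gaussian target, $\operatorname{dof}(\rho)=e^{-2h}\operatorname{Var}(\rho)$.

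Define the batch's budget by
$$
D=\begin{cases}\min\left\{2\log B,\ \dfrac{2\log(2B\Lambda)}{\Lambda-4}\right\},&\Lambda\ge6,\\[2mm] 2\log B,&\Lambda<6.\end{cases}
$$

### 4.2 Main results

All proofs are in Appendix A.

**A barrier for every smooth target.**

**Theorem 4.1 (Degrees of freedom sustained by a batch).** *Let $\pi$ be $L$-smooth. Run (1) from any generator, with any matching rules and $\sum_k\eta_k=\infty$. Then*
$$
\limsup_{n\to\infty}\frac{\sum_{k<n}\eta_k\operatorname{dof}(\rho_k)}{\sum_{k<n}\eta_k}\le D, \tag{2}
$$
*whereas $\operatorname{dof}(\pi)\ge(1-4Lh)d$. Moreover,*
$$
\limsup_{k\to\infty}\mathcal W_2(\rho_k,\pi)\ge\frac{(1-4Lh)d-D}{3L\sqrt{\operatorname{Var}(\pi)}}. \tag{3}
$$

The proof adds to the variance a term that measures clustering at every scale between $\sqrt h$ and $L^{-1/2}$. The contributions of these scales telescope. The cost $\log B$ is therefore paid once and shared among about $\Lambda$ scales.

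**Corollary 4.2 (Necessary batch size).** *Under the assumptions of Theorem 4.1:*

*(a) Fix $\pi$ and let $h\to0$, allowing all other choices to depend on $h$. If $\limsup_k\mathcal W_2(\rho_k,\pi)\to0$, then $B\ge h^{-d/2+o(1)}$.*

*(b) Suppose that $\pi$ satisfies the log-Sobolev inequality $2\alpha\,\mathrm{KL}\le\mathrm{FI}$, where $\mathrm{FI}$ is relative Fisher information. If $Lh\le1/16$ and $B\le e^{d/8}$, then*
$$
\limsup_k\mathcal W_2(\rho_k,\pi)\ge\frac{\sqrt{\alpha d}}{6L}.
$$

In case (b), the step-size condition of Pauline et al. holds for every $\eta$. Their infinite-batch iteration converges geometrically for constant steps and finite initial KL divergence. The finite-batch iteration fails even from $\rho_0=\pi$.

**Collapse for strongly log-concave targets.** Under convexity we can control each iterate.

**Theorem 4.3 (Dimension-free variance bound).** *Let $\pi$ be $\lambda$-SLC. For any initial generator, matching rules and step sizes,*
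$$
\operatorname{Var}(\rho_k)\le\operatorname{Var}(\rho_0)\prod_{j<k}\bigl(1-\eta_j(1-e^{-2\lambda h})\bigr)+\frac{2\log B}{\lambda}.
$$
*If $\pi$ is also $L$-smooth and $\Lambda\ge6$, the last term can be replaced by*
$$
\frac{2\log(2B\Lambda)}{\lambda(\Lambda-\log\Lambda-4)}.
$$

The factors in the product are exactly the KL contraction factors of Pauline et al. Here they govern convergence below a variance level that does not grow with $d$. For smooth targets and fixed $B$, that level tends to zero with $h$.

**Optimality.** In the next theorem, ties in the OT rule are broken by maximising $\sum_i\langle Z_i,Y_{\sigma(i)}\rangle$. Almost surely, ties occur only when generated samples coincide.

**Theorem 4.4 (A finite batch lowers the temperature).** *Let $\pi=q=\mathcal N(0,I_d)$ and $G_0(z)=s_0z$. Use the OT rule with fixed $s_0\ge0$, $h>0$ and $\eta_k=\eta\in(0,1]$. If $d\to\infty$ and $B^{2/d}\to b\in(1,\infty)$, then*
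$$
\limsup_{k\to\infty}\frac1d\,\mathcal W_2^2\bigl(\rho_k,\mathcal N(0,s^2I_d)\bigr)\longrightarrow0,
\qquad
\frac1{s^2}=1+\frac1{(1-e^{-2h})(b-1)}.
$$

**Corollary 4.5 (The constant is optimal).** *Fix $h\le e^{-6}$ and $\eta\in(0,1]$. For every sufficiently large $B$, there is a dimension in which the OT rule, with $\pi=q=\mathcal N(0,I_d)$ and $G_0=\mathrm{Id}$, satisfies*
$$
\liminf_k\operatorname{Var}(\rho_k)\ge\liminf_k\operatorname{dof}(\rho_k)\ge\frac{2\log B}{\Lambda+\log\Lambda+2}.
$$

Thus (2) and the second bound of Theorem 4.3 are attained up to a factor tending to 1, as $B\to\infty$ and then $h\to0$. Over the class of matching rules, the exponent is also exact in fixed dimension.

**Proposition 4.6 (The exponent is optimal).** *Fix $d\ge5$ and an SLC target whose energy is $C^3$ with bounded second and third derivatives. Let $q$ be atomless, fix $\rho_0$ with finite fourth moment, and take $\eta_k=1$. There are matching rules for which $\limsup_k\mathcal W_2(\rho_k,\pi)\to0$ whenever $h\to0$ and $Bh^{d/2}\to\infty$.*

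These rules use knowledge of $K^h\rho_k$. They establish sharpness and are not practical algorithms.

## 5 Practical considerations

**Parametric generators.** The bound $2\log B$ does not need an unconstrained generator. Suppose a network has a trainable affine last layer and its expected gradient vanishes. Varying the output's translation and scale gives $\mathbb E(T-X)=0$ and $\mathbb E\langle X,T-X\rangle=0$, where $X=G(Z)$ and $T=T(Z)$. Hence $\operatorname{Var}(X)\le\operatorname{Var}(T)$.

Lemma A.2(a) then gives $\operatorname{dof}(\rho)\le2\log B$ for smooth targets, and $\lambda\operatorname{Var}(\rho)\le2\log B$ for SLC targets. At $B=4096$, this is less than 17.

**Empirical divergence.** A doubly stochastic plan is an average of permutations. Theorems 4.1 and 4.3 therefore cover regression on entropic transport plans, and on plans computed from any cost. They do not cover debiased losses, or sliced losses when $d\ge2$.

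On ManyWell with $d=32$, Pauline et al. report an MMD of $0.277$ for minibatch OT and $0.049$ for the sliced loss. This is consistent with our results, although that experiment lies outside our assumptions.

## 6 Conclusion

For smooth targets and short Langevin refinements, training by matching sustains at most about $2\log B/\log(1/Lh)$ degrees of freedom on average. The convergence theorems for OSIS therefore cannot be extended to batches of polynomial size by changing the assignment or the learning rates.

We have not proved that $Bh^{d/2}\to\infty$ suffices for the OT rule itself in fixed dimension. Removing the $o(1)$ from Corollary 4.2(a) also remains open.

## References

- Y. Bai, X. Wu and A. Özgür. Information constrained optimal transport: From Talagrand, to Marton, to Cover. *IEEE Trans. Inf. Theory*, 2023.
- D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
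- M. Bellemare et al. The Cramer distance as a solution to biased Wasserstein gradients. arXiv:1705.10743, 2017.
- R. Blahut. Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inf. Theory*, 1972.
- M. Chalvidal and E. Vanden-Eijnden. Generative couplings via majorization–minimization. arXiv:2612.10032, 2026.
- K. Fatras et al. Minibatch optimal transport distances; analysis and applications. arXiv:2101.01792, 2021.
- N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields*, 2015.
- T. Kawabata and A. Dembo. The rate-distortion dimension of sets and measures. *IEEE Trans. Inf. Theory*, 1994.
- D. Kunisky and J. Niles-Weed. Strong recovery of geometric planted matchings. *SODA*, 2022. arXiv:2107.05567.
- V. Pauline, K. Tamogashev, A. Carter, S. Choi, S. Bauer and E. S. Whitammer. Amortised inference through one-step implicit sampling. arXiv:2610.12679, 2026.
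- D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

## A Extended theoretical analysis

### A.1 Additional notation and kernel estimates

For one update, write $X=G(Z)$, $T=T(Z)$ and $U=m(X)$. Put $J=\sigma(I)$. Since $\sigma$ is a permutation, **$J$ is uniform and independent of the batch**. In particular, $\mathbb ET=\mathbb EY_J=\mathbb EU$. We repeatedly use $\operatorname{Var}(f(X))\le\operatorname{Lip}(f)^2\operatorname{Var}(X)$.

**Lemma A.1.** *Suppose $\nabla^2\mathcal E\succeq\lambda I$ for a real $\lambda\ne0$. Then $m$ is $e^{-\lambda h}$-Lipschitz, and $Y\sim K^h(\cdot\mid x)$ satisfies*
$$
\mathbb E e^{\langle\theta,Y-m(x)\rangle}\le e^{v|\theta|^2/2}\quad\text{for all }x,\theta, \tag{4}
$$
*with $v=(1-e^{-2\lambda h})/\lambda$.*

*If $\pi$ is $L$-smooth, then $\mathrm{Id}-m$ is $(e^{Lh}-1)$-Lipschitz. If also $\Lambda\ge6$, then $m$ is bijective and*
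$$
|m(x)-m(x')|^2\ge e^{-3Lh}|x-x'|^2. \tag{5}
$$

*Proof.* Solutions driven by the same Brownian motion satisfy $|x_t-x_t'|\le e^{-\lambda t}|x-x'|$. This proves the first claim.

The local log-Sobolev inequality (Bakry, Gentil and Ledoux, 2014, Theorem 5.5.2) states that $\mu=K^h(\cdot\mid x)$ satisfies $\operatorname{Ent}_\mu(f^2)\le2v\int|\nabla f|^2\mathrm d\mu$. Herbst's argument gives (4).

For a smooth target, take $\lambda=-L$. The map $x-m(x)=\int_0^h\mathbb E\nabla\mathcal E(x_t)\,\mathrm dt$ then has Lipschitz constant at most $\int_0^hLe^{Lt}\mathrm dt=e^{Lh}-1$. When $Lh\le e^{-6}$, the contraction mapping theorem makes $m$ bijective, and $(2-e^{Lh})^2\ge e^{-3Lh}$ gives (5). ∎

### A.2 One update at one scale

For $\beta>0$ and $M\ge0$, define the clustering functional
$$
\ell(X;\beta,M)=\sup_\nu\ \mathbb E\log\left(1+\int e^{-\beta|X-c|^2/2}\,\nu(\mathrm dc)\right),
$$
where $\nu$ ranges over nonnegative measures of mass at most $M$. It is translation invariant and takes values in $[0,\log(1+M)]$.

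The functional $\frac\beta2\operatorname{Var}(X)+\ell(X;\beta,M)$ is convex on $L^2(q;\mathbb R^d)$. Indeed, centring is linear, and for centred $X$ the functional equals
$$
\sup_\nu\ \mathbb E\log\left(e^{\beta|X|^2/2}+\int e^{\beta(\langle c,X\rangle-|c|^2/2)}\,\nu(\mathrm dc)\right).
$$
Convexity follows because sums and integrals of log-convex functions are log-convex.

**Lemma A.2.** *Assume (4) holds for some $v>0$. Every matching rule satisfies:*

*(a) $\operatorname{Var}(T)\le\operatorname{Var}(U)+2v\log B$.*

*(b) If $x=v\beta\in(0,1/2]$, then*
$$
\frac\beta2\operatorname{Var}(T)+\ell(T;\beta,M)\le\frac\beta2\operatorname{Var}(U)+\ell\bigl(U;\beta(1-x),M+2x(B-1)\bigr).
$$

*Proof.* Subtract their common mean from $T$, $U$ and the $Y_j$. Let $C_i=T(Z_i)$, $u=U_J$ and $\xi=Y_J-u$. Define
$$
A(c)=\langle c-u,\xi\rangle-\tfrac12|c-u|^2.
$$
Then
$$
\langle c,Y_J\rangle-\tfrac12|c|^2=\tfrac12|u|^2+\langle u,\xi\rangle+A(c),\qquad \mathbb E\langle u,\xi\rangle=0. \tag{6}
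$$
Let $\mathcal G$ be the $\sigma$-field generated by $J,Z_1,\dots,Z_B$. For $t>0$ and $\mathcal G$-measurable $c$, inequality (4) gives
$$
\mathbb E[e^{tA(c)}\mid\mathcal G]\le e^{-t(1-vt)|c-u|^2/2}. \tag{7}
$$

(a) Since $C_I=\mathbb E[Y_J\mid Z_I]$, identity (6) gives
$$
\tfrac12\operatorname{Var}(T)=\mathbb E\bigl[\langle C_I,Y_J\rangle-\tfrac12|C_I|^2\bigr]\le\tfrac12\operatorname{Var}(U)+\mathbb E\max_iA(C_i).
$$
By Jensen's inequality and (7) with $t=1/v$, the last term is at most $v\log B$.

(b) Fix $\nu$ of mass at most $M$. For each $c$, the function
$$
\phi_c(y)=\log\int e^{\beta(\langle c',y\rangle-|c'|^2/2)}\,(\delta_c+\nu)(\mathrm dc')
$$
is convex in $y$. Jensen's inequality, conditional on $Z_I$, gives $\mathbb E\phi_{C_I}(C_I)\le\mathbb E\phi_{C_I}(Y_J)$. By (6),
$$
\begin{aligned}
&\frac\beta2\operatorname{Var}(T)+\mathbb E\log\left(1+\int e^{-\beta|T-c|^2/2}\nu(\mathrm dc)\right)\\
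&\qquad\le\frac\beta2\operatorname{Var}(U)+\mathbb E\log\left(\max_ie^{\beta A(C_i)}+\int e^{\beta A(c)}\nu(\mathrm dc)\right).
\end{aligned} \tag{8}
$$
Put $\beta'=\beta(1-x)$, so that $\beta'\le1/(4v)$. Since $2x\le1$, Jensen's inequality and (7) with $t=1/(2v)$ yield
$$
\begin{aligned}
\mathbb E\bigl[\max_ie^{\beta A(C_i)}\mid\mathcal G\bigr]
&\le\Bigl(\sum_i\mathbb E[e^{A(C_i)/(2v)}\mid\mathcal G]\Bigr)^{2x}\\
&\le\Bigl(1+\sum_{i\ne J}e^{-|C_i-u|^2/(8v)}\Bigr)^{2x}\\
&\le1+2x\sum_{i\ne J}e^{-\beta'|C_i-u|^2/2}.
\end{aligned}
$$
Given $(J,Z_J)$, each $C_i$ with $i\ne J$ has the law of $T$. Apply (7) with $t=\beta$ to the integral in (8). Conditional on $(J,Z_J)$, the argument of the last logarithm in (8) then has mean at most
$$
1+\int e^{-\beta'|u-c|^2/2}\,\nu'(\mathrm dc),\qquad \nu'=\nu+2x(B-1)\operatorname{Law}(T).
$$
Apply Jensen's inequality to that logarithm and take the supremum over $\nu$. ∎

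### A.3 Summing over scales

Suppose $\pi$ is $L$-smooth and $\Lambda\ge6$. For $N\ge1$, define
$$
x_0=\tfrac12,\qquad x_{n+1}=e^{-3Lh}x_n(1-x_n),\qquad S_N=\sum_{n<N}x_n,
$$
$$
D_N=\frac{2\log(1+2(B-1)S_N)}{S_N}.
$$
Also put $S_0=0$ and $D_0=2\log B$.

Since $1/x_{n+1}\ge1/x_n+1$, we have $x_n\le1/(n+2)$. Also $\sum_nx_n^2\le\sum_n(x_n-x_{n+1})\le1/2$. The inequality $-\log(1-x)\le x+x^2$ on $[0,1/2]$ gives
$$
\log(1+N/2)\le\log(x_0/x_N)\le3LhN+S_N+\tfrac12.
$$
Hence
$$
\log(1+N/2)-3LhN-\tfrac12\le S_N\le\log(N+1). \tag{9}
$$

**Lemma A.3 (Potential function).** *Assume (4). Let $N=0$, or let $N\ge1$ with $\pi$ $L$-smooth and $\Lambda\ge6$. There is a functional $F$ with*
$$
\operatorname{Var}\le F\le\operatorname{Var}+vND_N
$$
*such that every update $X^+=(1-\eta)X+\eta T$ satisfies*
$$
F(X^+)\le F(X)+\eta\bigl[vD_N-\operatorname{Var}(X)+\operatorname{Var}(U)\bigr]. \tag{10}
$$

*Proof.* It suffices to find a convex $F$ with the stated bounds that satisfies (10) for $\eta=1$. For $N=0$, take $F=\operatorname{Var}$ and use Lemma A.2(a).

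For $N\ge1$, let $\beta_n=x_n/v$ and $\ell_n(X)=\ell(X;\beta_n,2(B-1)S_n)$. Set
$$
F(X)=\frac{2v}{S_N}\sum_{n<N}\left(\frac{\beta_n}2\operatorname{Var}(X)+\ell_n(X)\right)
=\operatorname{Var}(X)+\frac{2v}{S_N}\sum_{n<N}\ell_n(X).
$$
This is convex. It has the stated bounds because $0\le\ell_n\le S_ND_N/2$ for $n\le N$.

Pushing $\nu$ forward by $m^{-1}$ and using (5) shows that $\ell(U;\beta,M)\le\ell(X;e^{-3Lh}\beta,M)$. Lemma A.2(b) therefore gives
$$
\frac{\beta_n}2\operatorname{Var}(T)+\ell_n(T)\le\frac{\beta_n}2\operatorname{Var}(U)+\ell_{n+1}(X).
$$
Sum over $n<N$. Since $\ell_0=0$,
$$
F(T)\le F(X)-\operatorname{Var}(X)+\operatorname{Var}(U)+\frac{2v}{S_N}\ell_N(X).
$$
The last term is at most $vD_N$. ∎

### A.4 Proofs of the lower bounds

**Proof of Theorem 4.1.** Take $v=(e^{2Lh}-1)/L$ and write $F_k=F(G_k(Z))$. Then (10) reads
$$
F_{k+1}\le F_k+\eta_kv\bigl(D_N-\operatorname{dof}(\rho_k)\bigr).
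$$
Since $F_k\ge0$, summation bounds the left side of (2) by $D_N$. The choice $N=0$ gives $2\log B$. If $\Lambda\ge6$, choose $N=\lfloor1/(3Lh)\rfloor$. By (9),
$$
\Lambda-4\le\Lambda-\log6-\tfrac32\le S_N\le\Lambda.
$$
Thus $D_N\le2\log(2B\Lambda)/(\Lambda-4)$, which proves (2).

Next let $X\sim\pi$ and $Y\sim K^h(\cdot\mid X)$. Invariance gives $v\operatorname{dof}(\pi)=\mathbb E|Y-m(X)|^2$. From any fixed starting point $x$,
$$
Y-m(x)=\sqrt2\,w_h-\int_0^h\bigl(\nabla\mathcal E(x_t)-\mathbb E\nabla\mathcal E(x_t)\bigr)\mathrm dt .
$$
By (4), $\operatorname{Var}(x_t)\le dv$ for $t\le h$. Since $v\le2he^{2Lh}$,
$$
\|Y-m(x)\|_{L^2}\ge\sqrt{2hd}-Lh\sqrt{dv}\ge(1-2Lh)\sqrt{dv}.
$$
This proves $\operatorname{dof}(\pi)\ge(1-4Lh)d$ when $Lh\le1/4$. Otherwise the claim follows from $\operatorname{dof}(\pi)\ge0$.

Finally, for $X\sim\rho$,
$$
v\operatorname{dof}(\rho)=\operatorname{tr}\operatorname{Cov}(X-m(X),X+m(X)).
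$$
The Lipschitz constants of these two maps have product at most $(e^{Lh}-1)(e^{Lh}+1)=Lv$. Put $\varsigma=\sqrt{\operatorname{Var}(\pi)}$ and $W=\mathcal W_2(\rho,\pi)$. An optimal coupling and Cauchy–Schwarz give
$$
\operatorname{dof}(\pi)\le L\varsigma^2,\qquad|\operatorname{dof}(\rho)-\operatorname{dof}(\pi)|\le LW(2\varsigma+W).
$$
Suppose (3) fails, and let $\bar W$ be its left side. The first inequality gives $\bar W\le\varsigma/3$. The second then gives
$$
\liminf_k\operatorname{dof}(\rho_k)\ge(1-4Lh)d-3L\varsigma\bar W>D,
$$
contradicting (2). ∎

**Proof of Corollary 4.2.** In (a), inequality (3) forces $\liminf D\ge d$. Hence $\log B\ge(d/2-o(1))\Lambda$.

In (b), the numerator in (3) is at least $3d/4-d/4$. The log-Sobolev inequality implies the Poincaré inequality, so $\operatorname{Var}(\pi)\le d/\alpha$. ∎

**Proof of Theorem 4.3.** Let $p=1-e^{-2\lambda h}$ and $v=p/\lambda$. By Lemmas A.1 and A.3,
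$$
\operatorname{Var}(X)-\operatorname{Var}(U)\ge p\operatorname{Var}(X)\ge p\bigl(F(X)-vND_N\bigr).
$$
With $\bar F=(1+pN)D_N/\lambda$, inequality (10) gives
$$
F_{k+1}-\bar F\le(1-\eta_kp)(F_k-\bar F).
$$
Since $F_0-\bar F\le\operatorname{Var}(\rho_0)$, we obtain
$$
\operatorname{Var}(\rho_k)\le\bar F+\operatorname{Var}(\rho_0)\prod_{j<k}(1-\eta_jp).
$$
Taking $N=0$ proves the first claim.

For the second, take $N=\lfloor1/(Lh\Lambda)\rfloor$. Then $pN\le2/\Lambda$, and (9) gives $\Lambda-\log\Lambda-2\le S_N\le\Lambda$. The claim follows from
$$
(1+2/\Lambda)(\Lambda-\log\Lambda-4)\le\Lambda-\log\Lambda-2. \qquad∎
$$

### A.5 Proofs of optimality

We use two standard facts about the uniform probability measure on $S^{d-1}$.

- For fixed $u\in(0,1)$, the cap $\{\theta:\langle\omega,\theta\rangle\ge u\}$ has measure $(1-u^2)^{d/2+o(d)}$.
- By Lévy's concentration inequality, enlarging a set of measure at least $d^{-2}$ by a fixed positive angle gives a set of measure $1-o(1)$, uniformly over the set.

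Below, $B^{2/d}\to b>1$ and $c=\sqrt{1-1/b}$.

**Lemma A.4.** *Let $(\omega_i,\theta_i)_{i\le B}$ be independent pairs of unit vectors with uniform marginals. Fix $u\in(0,c)$ and $\delta\in(0,1)$. With probability $1-o(1)$, any two index sets $\mathcal I,\mathcal J$ of size at least $\delta B$ contain indices $i\in\mathcal I$, $j\in\mathcal J$ with $\langle\omega_i,\theta_j\rangle\ge u$. The estimate is uniform over the joint laws of the pairs.*

*Proof.* Split the indices into $n=\lceil4/\delta\rceil$ blocks of size at most $\delta B/2$. Some block contains at least $\delta B/n$ elements of $\mathcal I$, and at least $\delta B/2$ elements of $\mathcal J$ lie outside it. It suffices to treat such subsets for one fixed block $P$.

Choose $u_1\in(u,c)$, and let $\mu$ be the measure of a $u_1$-cap. Then $B\mu\to\infty$. The function
$$
\Phi(\theta)=\sum_{i\in P}\mathbf 1\{\langle\omega_i,\theta\rangle\ge u_1\}
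$$
satisfies $\mathbb E\int\Phi^2\le B\mu+(B\mu)^2$. Thus $\int\Phi^2\le d(B\mu)^2$ with probability $1-o(1)$.

On this event, Cauchy–Schwarz shows that any $\delta B/n$ or more of these caps cover measure at least $(\delta/n)^2/d$. By concentration, the corresponding $u$-caps miss measure at most some $\zeta_d\to0$.

The $\theta_j$ outside $P$ are independent, uniform, and independent of these caps. A union bound over both subsets gives conditional failure probability at most $2^B\zeta_d^{\delta B/2}\to0$. ∎

**Proof of Theorem 4.4.** Put $a=e^{-h}$, $p=1-a^2$ and $t(r)=\sqrt{a^2r^2+p}$. The function $ct$ is increasing, convex and $a$-Lipschitz on $[0,\infty)$. Direct substitution shows that $ct(s)=s$.

*Step 1: reduction to radii.* The selected permutation is almost surely unique, and it is invariant under orthogonal transformations of the batch. By induction, $G_k$ and $T_k$ are orthogonally equivariant. We may therefore write
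$$
X=\sqrt d\,R\,\omega,\qquad T=\sqrt d\,\tilde R\,\omega,\qquad R^+=|(1-\eta)R+\eta\tilde R|,
$$
where $R^+$ is the next radius. Here $R\ge0$, and $\omega=\pm Z/|Z|$ is uniform. We take the positive sign when $R=0$.

The refinement is $Y=aX+\sqrt p\,\xi$, with $\xi$ standard Gaussian. Write $Y=\sqrt d\,Q\,\theta$, where $Q\ge0$ and $\theta$ is uniform on the sphere. Splitting $\xi$ along and perpendicular to $\omega$ gives
$$
\|Q-t(R)\|_{L^2}=O(d^{-1/2}). \tag{11}
$$
Jensen's inequality gives $\mathbb E\tilde R^2\le\mathbb EQ^2=a^2\mathbb ER^2+p$. So $\mathbb ER^2$ and $\mathbb EQ^2$ never exceed $C_0=\max(1,s_0^2)$. Every $o(1)$ below is uniform in the iteration.

*Step 2: an upper bound.* Let $H_j=\max_i|\langle\omega_i,Y_j\rangle|/\sqrt d$, so that $|\tilde R|\le\mathbb E[H_J\mid Z_I]$.

The term $i=j$ equals $aR_j$ up to $o(1)$ in $L^2$. The variable $\Gamma_j=\max_{i\ne j}|\langle\omega_i,\theta_j\rangle|$ is independent of $(R_j,Q_j)$. The cap estimate and a union bound give $\|(\Gamma_j-c)_+\|_{L^2}=o(1)$. With (11),
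$$
H_j\le\max\{aR_j,ct(R_j)\}+o_{L^2}(1)\le s+a(R_j-s)_++o_{L^2}(1).
$$
Jensen's and Minkowski's inequalities now give
$$
\|(R^+-s)_+\|_{L^2}\le(1-\eta+\eta a)\|(R-s)_+\|_{L^2}+o(1). \tag{12}
$$

*Step 3: a lower bound.* Fix $u\in(0,c)$ and $\varepsilon\in(0,1)$, and put $\tau=\sigma^{-1}$. Call $j$ *bad* if
$$
\langle\omega_{\tau(j)},\theta_j\rangle<u/(1+\varepsilon).
$$
Cover $[\varepsilon,1/\varepsilon]$ by finitely many intervals $[r,(1+\varepsilon)r]$. Among bad indices whose $Q_j$ lie in one such interval, draw an arrow $j\to j'$ when $\langle\omega_{\tau(j)},\theta_{j'}\rangle\ge u$. Along each arrow,
$$
\langle\omega_{\tau(j)},Y_{j'}\rangle\ge ur\sqrt d>\langle\omega_{\tau(j)},Y_j\rangle.
$$
This graph is acyclic. Indeed, reassigning along a cycle would strictly improve the transport cost if any of its sources were nonzero. If all were zero, it would preserve that cost and strictly improve the tie-breaking objective.

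Order the vertices so that all arrows point forwards. If there were at least $2\lceil\delta B\rceil$ vertices, the event of Lemma A.4 would give an arrow from the last $\lceil\delta B\rceil$ to the first $\lceil\delta B\rceil$, a contradiction. Since $\delta$ is arbitrary,
$$
\mathbb P(J\text{ is bad},\ \varepsilon\le Q_J\le1/\varepsilon)=o(1).
$$
Consequently $\mathbb E[Q_J\mathbf 1\{J\text{ is bad}\}]\le(1+C_0)\varepsilon+o(1)$, and
$$
\mathbb E\tilde R=\mathbb E\bigl[Q_J\langle\omega_{\tau(J)},\theta_J\rangle\bigr]\ge\frac u{1+\varepsilon}\mathbb EQ-2(1+C_0)\varepsilon-o(1).
$$
Let $u\uparrow c$ and $\varepsilon\downarrow0$ after $d\to\infty$. By (11) and convexity,
$$
\mathbb E\tilde R\ge ct(\mathbb ER)-o(1)\ge s-a(s-\mathbb ER)_+-o(1).
$$
Therefore
$$
(s-\mathbb ER^+)_+\le(1-\eta+\eta a)(s-\mathbb ER)_++o(1). \tag{13}
$$

*Step 4: conclusion.* Since $1-\eta+\eta a<1$, inequalities (12) and (13) show that both $\|(R-s)_+\|_{L^2}$ and $(s-\mathbb ER)_+$ have limit superior $o(1)$ over the iterations. Also
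$$
\mathbb E(s-R)_+^2\le s\,\mathbb E(s-R)_+=s\bigl(s-\mathbb ER+\mathbb E(R-s)_+\bigr).
$$
Thus $\|R-s\|_{L^2}$ has limit superior $o(1)$ as well. Couple $X$ with $s\chi\omega\sim\mathcal N(0,s^2I_d)$, where $\chi$ is an independent chi variable with $d$ degrees of freedom. Since $\chi/\sqrt d\to1$ in $L^2$, the theorem follows. ∎

**Proof of Corollary 4.5.** Here $L=\lambda=1$. Take
$$
b=1+\frac{\Lambda}{1-e^{-2h}},\qquad d=\left\lceil\frac{2\log B}{\log b}\right\rceil.
$$
Then $B^{2/d}\to b$, $s^2=\Lambda/(1+\Lambda)$ and $\log b\le\Lambda+\log\Lambda$. Theorem 4.4 gives
$$
\liminf_k\operatorname{dof}(\rho_k)=e^{-2h}\liminf_k\operatorname{Var}(\rho_k)\ge\frac{(2-o(1))\log B}{e^{2h}(1+1/\Lambda)(\Lambda+\log\Lambda)}.
$$
For $h=e^{-\Lambda}$ and $\Lambda\ge6$, the denominator is strictly less than $\Lambda+\log\Lambda+2$. ∎

**Proof of Proposition 4.6.** Constants below are independent of $h\le1$, $B$ and $k$.

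By strong convexity, the Langevin generator applied to $|x|^4$ is at most $\gamma(C-|x|^4)$ for some $\gamma>0$. Since $\eta_k=1$, Jensen's inequality gives
$$
\mathbb E|G_{k+1}(Z)|^4\le\mathbb E|Y|^4\le e^{-\gamma h}\mathbb E|G_k(Z)|^4+C(1-e^{-\gamma h}).
$$
So $\rho_k$ and $\mu_k=K^h\rho_k$ have uniformly bounded fourth moments.

As $q$ is atomless, there is a map $H_k$ with $(H_k)_\#q=\mu_k$. Let $\sigma$ minimise $\sum_i|H_k(Z_i)-Y_{\sigma(i)}|^2$. Each of these two samples is i.i.d. with law $\mu_k$. For $d\ge5$, Fournier and Guillin (2015, Theorem 1) bound the empirical measure $\hat\mu_B$ of such a sample by
$$
\mathbb E\mathcal W_2^2(\hat\mu_B,\mu)\le C_d\left(\int|x|^4\mathrm d\mu\right)^{1/2}B^{-2/d}.
$$
The triangle inequality and the optimality of conditional expectation give
$$
\mathbb E|Y_J-T_k(Z_I)|^2\le\mathbb E|Y_J-H_k(Z_I)|^2\le CB^{-2/d}.
$$

Fix $f\in C_b^2$ and put $f_t(x)=\mathbb E[f(x_t)\mid x_0=x]$. The first derivative of the Langevin flow has norm at most $e^{-\lambda t}$. Its second derivative has norm at most
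$$
\|\nabla^3\mathcal E\|_\infty\int_0^te^{-\lambda(t-r)}e^{-2\lambda r}\,\mathrm dr\le Ce^{-\lambda t}.
$$
Hence $\|\nabla^2f_t\|_\infty\le C_fe^{-\lambda t}$. Expand $f_t(Y_J)$ about its conditional mean argument $T_k(Z_I)$. The linear term has mean zero, so
$$
\left|\int f_t\,\mathrm d\rho_{k+1}-\int f_{t+h}\,\mathrm d\rho_k\right|\le C_fe^{-\lambda t}B^{-2/d}.
$$
Telescoping gives
$$
\left|\int f\,\mathrm d\rho_k-\int f_{kh}\,\mathrm d\rho_0\right|\le\frac{C_f}{hB^{2/d}}.
$$
Thus $\rho_k\to\pi$ weakly along every sequence with $hB^{2/d}\to\infty$ and $kh\to\infty$. The fourth-moment bound upgrades this to convergence in $\mathcal W_2$. ∎
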